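\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title{Fair Resource Allocation in Resource Exchange with $(n^2+n\log U)^{1+o(1)}$ Bit Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bit Complexity of Fair Resource Allocation}
\institute{}
\maketitle

\begin{abstract}
Agents who exchange a divisible resource over a network can be served fairly by the \emph{BD Mechanism}, which starts from the \emph{bottleneck decomposition} of the network.
For a connected graph with $n$ vertices, $m$ edges and positive integer weights at most $U$, Yan and Zhu computed this decomposition with $O(n^6\log(nU))$ arithmetic operations.
Known flow algorithms bring the cost down to roughly $\min\{m\log^2U,\,nm\log U\}$ bit operations.
We give a deterministic algorithm that uses $(n^2+n\log U)^{1+o(1)}$ bit operations.
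This is almost linear in the length of the adjacency matrix and the weights, and almost optimal for input given in that form.
The gain appears when the weights are long: on dense graphs with $n$-bit weights, the cost falls from about $n^4$ to $n^{2+o(1)}$.
An exact market equilibrium with a fair allocation is obtained within the same bound.
For sparse graphs, a randomized variant finds the decomposition with $m\log U\,(\log n\log\log U)^{O(1)}$ expected bit operations.

\keywords{Bit Complexity \and Fair Allocation \and Resource Exchange \and Bottleneck Decomposition}
\end{abstract}

\section{Introduction}\label{sec1}
Peer-to-peer systems live on the idle resources of their members.
A member who gives away bandwidth expects bandwidth in return, so such a system needs a fair rule of exchange that can be evaluated quickly.

The usual model is a connected undirected graph $G=(V,E;w)$ with $n$ vertices and $m$ edges.
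Agent $u$ owns $w_u\le U$ units of a divisible resource and hands the fraction $x_{uv}$ to its neighbor $v$.
Its utility is the amount that it receives.
Wu and Zhang~\cite{WZ} introduced the \emph{bottleneck decomposition} of $G$ and derived from it a market equilibrium in which every agent repays its neighbors proportionally.
The resulting rule, the \emph{BD Mechanism}, resists two kinds of misreporting~\cite{CDPY,CDQY}.
Yan and Zhu~\cite{YZ} proved that it is also lexicographically optimal in the sense of Georgiadis \emph{et al.}~\cite{GIT}.
Their main theorem computes the decomposition with $O(n^6\log(nU))$ arithmetic operations.

Better bounds follow from work on flows.
The decomposition is an instance of Fujishige's lexicographically optimal base~\cite{F} and of the density decomposition, whose relation to markets was studied by Chan and Xue~\cite{CX}.
The parametric algorithm of Gallo \emph{et al.}~\cite{GGT} finds it with $O(nm\log(n^2/m))$ operations on numbers of $O(\log(nU))$ bits.
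One can also bisect the range of the ratios and divide the graph by minimum cuts, as is done for isotonic regression~\cite{HQ,S}.
This takes $O(\log(nU))$ rounds, each with $O(\log(nU))$ steps of capacity scaling.
With almost-linear maximum flow~\cite{CKL,BCK23} the cost is $m^{1+o(1)}\log^2U$, and the recent randomized algorithm of Wice~\cite{W} turns the factor $m^{o(1)}$ into a polylogarithm.
For a single cut problem of the relevant kind, Dadush \emph{et al.}~\cite{DOSV} need $n^{\omega+o(1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication.
To our knowledge, the best bound on the bit complexity of the decomposition is therefore $\min\{m\log^2U,\,nm\log U\}$, up to lower-order factors.

The input has only $n$ long numbers, yet these bounds multiply $\log U$ by the number of edges.
Even one long operation per edge would cost $n^2\log U$ on a dense graph.
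We show that the two quantities can be separated.
For positive integer weights, we compute the decomposition deterministically with $(n^2+n\log U)^{1+o(1)}$ bit operations (Theorem~\ref{main}), while $\Omega(n^2+n\log U)$ are necessary if the graph is given by its adjacency matrix.
Only $O(n\log n)$ operations involve full-length numbers.
A simpler variant saves a factor $\log U$ in the bisection bound on every graph (Theorem~\ref{sparse}).
When $U$ is polynomial in $n$, the known bounds are already nearly linear and we do not improve them.

Our algorithm halves an error bound in each phase and contracts arcs that carry much flow, following Orlin~\cite{O}.
The difficulty is that a phase cannot afford to look at the whole graph.
We keep the vertex labels that Bender \emph{et al.}~\cite{BFGT} designed for incremental cycle detection, and solve each cut problem by sweeping through the vertices in the order of their labels.
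The main new point is that the arcs which the sweeps must read are arcs which the labeling scheme will handle anyway within the next few phases.
The sweeps themselves use a dynamic cut structure of van den Brand \emph{et al.}~\cite{BCK24}, with an energy argument adapted from Li~\cite{L} and from Li and Wice~\cite{LW}.

Section~2 restates the decomposition in terms of levels in a directed graph.
Section~3 presents and analyzes the algorithm.
Section~4 recovers the equilibrium allocation, and Section~5 closes with an open question.
Three technical lemmas are proved in the Appendix.

\section{Preliminary}\label{sec2}
Let $G$ be simple and connected, with $n\ge2$ and integer weights $1\le w_v\le U$, where $U\ge4$.
We count bit operations on a random access machine, and $\Oh(\cdot)$ hides a factor $n^{o(1)}(\log\log U)^{O(1)}$.
Vertex functions are extended to sets by summation, and $\Gamma(S)$ is the set of all neighbors of vertices in $S$.

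\begin{definition}[\textbf{Bottleneck Decomposition}]
Put $V_1=V$.
While $V_i\neq\emptyset$, let $B_i$ be the largest nonempty $B\subseteq V_i$ minimizing $w(\Gamma(B)\cap V_i)/w(B)$.
Let $\alpha_i$ be this minimum, $C_i=\Gamma(B_i)\cap V_i$ and $V_{i+1}=V_i\setminus(B_i\cup C_i)$.
The pairs $(B_1,C_1),\dots,(B_k,C_k)$ form the \emph{bottleneck decomposition} of $G$.
\end{definition}

\begin{proposition}[\cite{WZ,YZ}]\label{known}
We have $0<\alpha_1<\dots<\alpha_k\le1$.
If $\alpha_i<1$, then $B_i$ is independent and disjoint from $C_i$; otherwise $B_i=C_i=V_i$.
There are numbers $f_{uv}\ge0$, for adjacent $u\in B_i$ and $v\in C_i$, with $\sum_vf_{uv}=w_u$ and $\sum_uf_{uv}=w_v/\alpha_i$.
\end{proposition}

We work in a directed graph on $N=2n$ \emph{nodes} $V\cup\widetilde V$, where $\widetilde V$ is a copy of $V$.
Every edge $uv$ gives the arcs $(u,\tilde v)$ and $(v,\tilde u)$.
Put $a(v)=a(\tilde v)=c(v)=w_v$, $c(\tilde v)=0$ and $W=2w(V)$.
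A set is \emph{closed} if no arc leaves it, and \emph{initial} if no arc enters it.
A \emph{flow} $g$ is a nonnegative function on the arcs.
We write $g(S,S')$ for the flow from $S$ to $S'$, and $\partial g(S)$ for the flow leaving $S$ minus the flow entering $S$.

\begin{definition}[\textbf{Levels}]
The \emph{level} $\lambda_v$ is $1/(1+\alpha_i)$ for $v\in B_i$ and $\alpha_i/(1+\alpha_i)$ for $v\in C_i$.
The level of $\tilde v$ is $1-\lambda_v$.
\end{definition}

For example, a path $v_1v_2v_3$ with weights $2,1,2$ has the single pair $(\{v_1,v_3\},\{v_2\})$.
The nodes $v_1,v_3,\tilde v_2$ have level $\frac45$ and the others have level $\frac15$.
In general, the classes of nodes of equal level at least $\frac12$, in decreasing order, are the sets $B_i\cup\widetilde C_i$.
So it suffices to compute the levels, which are fractions with denominators at most $W$.

\begin{proposition}\label{levels}
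Levels do not decrease along arcs.
There is a flow $g^*$, positive only on arcs whose ends have equal levels, with $\partial g^*(x)=c(x)-\lambda_xa(x)$ for every node $x$.
\end{proposition}
\begin{proof}
The first claim says that $\lambda_u+\lambda_v\le1$ for every edge $uv$.
If $u\in B_i$, then $v\in C_j$ for some $j\le i$, and the claim follows from $\alpha_j\le\alpha_i$.
If neither end lies in any $B_i$, both levels are at most $\frac12$.
For the second claim, let $u\in B_i$ and $v\in C_i$ be adjacent.
Send $f_{uv}\alpha_i/(1+\alpha_i)$ along $(u,\tilde v)$ and, if $\alpha_i<1$, the same amount along $(v,\tilde u)$.
Proposition~\ref{known} gives the required sums. \qed
\end{proof}

The flow $g^*$ is fixed from now on and is used only in the analysis.

\begin{definition}[\textbf{$\Delta$-Partition}]
A partition of the nodes into \emph{clusters} is a \emph{$\Delta$-partition} if all nodes of a cluster $X$ have the same level $\lambda_X$, contracting the clusters leaves an acyclic graph, and $\sum_X|\partial g^*(X)|\le\Delta$.
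\end{definition}

In the contracted graph we delete loops and identify parallel arcs.
The singletons form a $W$-partition.
The \emph{ratio} of a cluster is $r(X)=c(X)/a(X)$, so that $\partial g^*(X)=a(X)(r(X)-\lambda_X)$.

\begin{lemma}\label{basic}
In a $\Delta$-partition, the total of $g^*$ over all arcs between different clusters is at most $N\Delta$.
If $\Delta<1/W$, then $\partial g^*(X)=0$ and $\lambda_X=r(X)$ for all $X$.
\end{lemma}
\begin{proof}
The contracted graph is acyclic, so $g^*$ splits there into paths of total value at most $\Delta$, each with fewer than $N$ arcs.
Moreover, $\partial g^*(X)$ is a fraction with denominator at most $W$. \qed
\end{proof}

We use the following results, and one more that is stated in the Appendix.
All numbers passed to them have $\log^{O(1)}n$ bits.

\begin{proposition}\label{tools}
(1) A maximum flow and a minimum cut in a network with $M$ arcs and integer capacities at most $P\ge2$ can be found deterministically in $M^{1+o(1)}\log P$ time~\cite{BCK23}, and in $M\log^{O(1)}(MP)$ expected time~\cite[Corollary~5.1]{W}.\\
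(2) The strongly connected components of a graph can be maintained explicitly under $M$ arc insertions in deterministic total time $M^{1+o(1)}$~\cite[Theorem~1.8]{CKLMP}.
\end{proposition}

\section{Computation of the Decomposition by Scaling}\label{sec3}
The algorithm runs in $T=O(\log W)$ phases.
Let $\Delta_0$ be the least power of two that is at least $W$, and let $\Delta_t=2^{-t}\Delta_0$.
Phase $t$ coarsens a $\Delta_t$-partition $\mathcal P_t$ to a $\Delta_{t+1}$-partition.
We start from the singletons and stop when $\Delta_T<1/W$.
Let $K$ be the power of two with $16N\le K<32N$, and put
\[
d=6\log_2K,\qquad q=2^d,\qquad h=(3d+5)\log_2K=O(\log^2N).
\]
When phase $t$ is fixed, we write $\Delta=\Delta_t$ and $\Delta'=\Delta_{t+h}=\Delta/K^{3d+5}$.

The first two subsections prepare the numbers and the labels that a phase needs.
The third solves one cut problem, and the fourth assembles the phase.

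\subsection{Choosing the Thresholds}
A phase locates the levels in a list of thresholds.
The list is never written out, and the next lemma gives access to it without full-length arithmetic.
Its proof is in the Appendix.

\begin{lemma}\label{table}
In each phase there are thresholds $\tau_0\le\dots\le\tau_q$ with the following properties.
Let $b_i(X)$ be the number $a(X)(r(X)-\tau_i)$ truncated to the interval $[-2\Delta,2\Delta]$. Then\\
(1) $b_0(X)=2\Delta$, $b_q(X)=-2\Delta$ and $0\le b_i(X)-b_{i+1}(X)\le4\Delta/K^4$;\\
(2) given $i$ and $X$, we can compute $b_i(X)$ within an error $\Delta'$ in $\Oh(1)$ time.\\
The preparation takes $\Oh(N)$ time per phase and, over the whole run, $O(N\log N)$ arithmetic operations on integers of $O(\log W)$ bits.
\end{lemma}

Put $e_i(X)=b_i(X)-\partial g^*(X)$.
Without truncation this would equal $a(X)(\lambda_X-\tau_i)$.
Since $|\partial g^*(X)|\le\Delta$,
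\begin{equation}\label{sign}
e_i(X)\text{ has the sign of }\lambda_X-\tau_i,\qquad |e_i(X)|\le a(X)\,|\lambda_X-\tau_i|.
\end{equation}
For a set $Z$ of clusters, $e_i^+(Z)$ and $e_i^-(Z)$ denote the sums of $\max\{e_i(X),0\}$ and of $\max\{-e_i(X),0\}$ over $X\in Z$.

For each cluster we find indices $lo(X)$ and $hi(X)$ with $\Delta<b_{lo(X)}(X)<2\Delta$ and $-2\Delta<b_{hi(X)}(X)<-\Delta$.
A binary search for a place where the computed values cross $\pm3\Delta/2$ does this.
Then
\begin{equation}\label{interval}
\tau_{lo(X)}<\lambda_X<\tau_{hi(X)},\qquad a(X)\,(\tau_{hi(X)}-\tau_{lo(X)})<4\Delta.
\end{equation}
We write $Y\prec X$ if $hi(Y)\le lo(X)$. This implies $\lambda_Y<\lambda_X$.

\subsection{Labeling the Clusters}
We adapt the scheme of Bender \emph{et al.}~\cite{BFGT} for dense graphs.
Each cluster has an integer label $L(X)$, initially $1$.
A merged cluster is a new object and starts with the largest label of its parts.
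The arcs of its parts are destroyed and replaced by new ones.
Each arc $(X,Y)$ has a \emph{mark} $\kappa(X,Y)$, which is set to $L(Y)$ when the arc is created.
The arc is \emph{due} if $\kappa(X,Y)\le L(X)$.

A cluster $Y$ also has a counter for each $j\le\log_2N$.
To \emph{reset} a counter is to set it to $0$ and to record $L(Y)$ as its \emph{base}.
All counters of a new cluster are reset.
A due arc $(X,Y)$ is \emph{inspected} as follows.
\begin{itemize}
\item If $L(Y)\le L(X)$, set $L(Y):=L(X)+1$.
\item Otherwise increase counter $j=\lfloor\log_2(L(Y)-L(X))\rfloor$ of $Y$.
If it reaches $3\cdot2^j$, set $L(Y):=\max\{L(Y),\text{base}+2^j\}$ and reset it.
\end{itemize}
In both cases we finish by setting $\kappa(X,Y):=L(Y)$.

Every phase begins with an \emph{update} in three steps.
First, inspect due arcs until none is left.
Second, raise all labels simultaneously, $L(X)$ to at least $\max_{Y\prec X}L(Y)$; this takes one sort.
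Third, inspect due arcs again until none is left.
After the update,
\begin{equation}\label{mark}
L(X)<\kappa(X,Y)\le L(Y)\quad\text{for every arc }(X,Y).
\end{equation}
A second, \emph{backward} system of labels and marks is kept in the same way, with the arcs and the relation $\prec$ reversed.
The next lemma is proved in the Appendix.

\begin{lemma}\label{labels}
Over any number of phases, $O(N^2)$ arcs are created and $O(N^2\log N)$ inspections are made.
The contracted graph and the labels are maintained in $\Oh(N^2)$ total time plus $\Oh(N)$ per phase.
\end{lemma}

For the analysis, put $\mathcal P_t=\mathcal P_T$ for $t>T$ and imagine that the updates continue.
By Lemma~\ref{basic}, these are still $\Delta_t$-partitions.
Fix a phase $t$.
We call the clusters of $\mathcal P_{t+h}$ \emph{future clusters}.
For a present cluster $X$, let $L'(X)\ge L(X)$ be the label of its future cluster after the update of phase $t+h$.
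A present arc $(X,Y)$ is \emph{expiring} if $\kappa(X,Y)\le L'(X)$.
Let $\ex_t(Z)$ be the number of expiring arcs with tail in $Z$, plus the same number for the backward system.
By~(\ref{mark}), an expiring arc is inspected or destroyed before the update of phase $t+h$ ends.
Hence
\begin{equation}\label{charge}
\sum_t\ex_t(\mathcal P_t)=O(hN^2\log N).
\end{equation}

\subsection{Splitting at One Threshold}
In a directed graph with integer vertex profits $\pi$, the closed sets of maximum profit are closed under intersection.
We call the smallest one the \emph{best set}.
The following tool is proved in the Appendix.

\begin{lemma}\label{online}
Suppose that at most $N$ vertices arrive one at a time, each with an integer profit of $\log^{O(1)}N$ bits and with arcs from distinct earlier vertices.
Between arrivals, we can answer deterministically whether a given vertex lies in the current best set.
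For $M$ arcs and queries, the total time is $(N+M)N^{o(1)}$.
\end{lemma}

Fix an index $i$, a set $Z$ of clusters and a \emph{unit} $\eta\ge2\Delta'$ that is a power of two.
By Lemma~\ref{table} we can compute integers $\pi(X)$ of $O(h)$ bits with
\begin{equation}\label{round}
b_i(X)-2\eta<\eta\,\pi(X)\le b_i(X).
\end{equation}
A \emph{forward sweep} inserts the clusters of $Z$ into the structure of Lemma~\ref{online} in the order of their labels.
By~(\ref{mark}) this order is topological.
An inserted cluster is \emph{alive} if it lies in the current best set, and \emph{dead} otherwise.

Just before inserting a cluster of label $\ell$, the sweep \emph{reads} every unread arc that has an alive tail and a mark at most $\ell$.
If the head of a read arc lies in $Z$, the arc is \emph{kept} and is inserted together with its head.
To find these arcs, we hold the inserted clusters in a heap, keyed by their least unread mark, and discard a cluster when it is found dead.
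A \emph{step} is the insertion of a cluster or the reading of an arc.
A \emph{backward sweep} is the mirror image: it uses the reversed arcs, the backward labels and $-b_i$.

\begin{lemma}\label{sweep}
A dead cluster stays dead, and the alive set is also the best set of the full graph induced by the inserted clusters.
\end{lemma}
\begin{proof}
We use induction on the insertions.
Let $A$ and $D$ be the alive and dead sets before an insertion.
By~(\ref{mark}), every arc omitted up to and including this insertion has its tail in $D$.
In both the kept and the full graph, $D$ is initial.
In both, a subset closed within $D$ has profit at most $0$, since it could be added to $A$.
So removing $D$ from a closed set leaves a closed set of no smaller profit, and both new best sets avoid $D$.
The two graphs have the same closed sets disjoint from $D$. \qed
\end{proof}

In particular, at any time of a forward sweep the dead set $D$ is initial in $Z$, and by~(\ref{round})
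\begin{equation}\label{dead}
b_i(R)\le2N\eta\quad\text{for every }R\subseteq D\text{ that is closed within }D.
\end{equation}
The next lemma links the sweep to the future labels.

\begin{lemma}\label{future}
Let $P$ be an initial set that is a union of future clusters.
Suppose that a forward sweep has inserted all of $P\cap Z$, and that
\begin{equation}\label{small}
e_i^+(P\cap Z)+(\text{flow of }g^*\text{ leaving }Z)+N\Delta'<\eta.
\end{equation}
Then no cluster of $P$ is alive.
Consequently, if~(\ref{small}) holds for $P_\ell=\{X:L'(X)<\ell\}$, then every arc read just before an insertion of label $\ell$ is expiring.
\end{lemma}
\begin{proof}
Let $A$ be the alive set and suppose that $R=A\cap P$ is nonempty.
The set $A\setminus R$ is closed among the inserted clusters, so $\pi(R)\ge1$ by the minimality of $A$.
Thus $b_i(R)\ge\eta$.
An arc from $R$ into $P\cap Z$ has an inserted head, which is alive by Lemma~\ref{sweep}.
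So every arc leaving $R$ leaves $Z$ or leaves $P$.
Arcs leaving $P$ carry at most $N\Delta'$ of $g^*$, by Lemma~\ref{basic}.
Hence $b_i(R)=e_i(R)+\partial g^*(R)<\eta$, a contradiction.

The set $P_\ell$ is initial, by~(\ref{mark}) in phase $t+h$.
Since $L\le L'$, all of $P_\ell\cap Z$ is inserted before any cluster of label $\ell$.
So the tail $X$ of an arc read at that moment satisfies $L'(X)\ge\ell$, and the mark of the arc is at most $\ell$. \qed
\end{proof}

The mirror statement holds for backward sweeps, with $e_i^-$ and the flow entering $Z$.

Clusters far above the threshold may stay alive for ever, so a complete forward sweep can be too expensive.
Algorithm~A uses the forward sweep only to remove the clusters far below the threshold, and treats the rest backward.
The \emph{leak} of $Z$ is the total of $g^*$ over the arcs with exactly one end in $Z$.

\begin{table}[htbp]
\caption{Algorithm A: Split a set of clusters at $\tau_i$}
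\small\centering
\begin{tabular}{l}
\hline
\textbf{Input}: A nonempty set $Z$, an index $i$, and a power of two $\mu\ge K\Delta'$\\
\hspace{0.45in} that bounds the leak of $Z$.\\
\textbf{Output}: A set $S$ that is closed within $Z$.\\
\hline
1: \textbf{Set} $s:=|Z|$;\\
2: \textbf{Sweep} $Z$ forward with unit $K\mu$ for at most $s$ steps; let $D$ be the dead set;\\
3: \textbf{Sweep} $Z'=Z\setminus D$ backward with unit $K^2\mu$ for at most $s$ steps;\\
4: \textbf{If} this sweep has inserted all of $Z'$, \textbf{output} its dead set $S$;\\
5: \textbf{Else} double $s$ and start again from line 2.\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{split}
Algorithm~A terminates, and
\[
e_i^-(S)+e_i^+(Z\setminus S)+g^*(Z\setminus S,S)\le(K^3-1)\mu .
\]
\end{lemma}
\begin{proof}
It terminates at the latest when $s\ge N+N^2$.
The set $S$ is closed within $Z'$, and hence within $Z$.
By Lemma~\ref{sweep} and~(\ref{round}), it maximizes $b_i$ over the sets closed within $Z'$, up to an error $2NK^2\mu$.
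Let $S^*=\{X\in Z:\lambda_X>\tau_i\}$.
Applying this to $S^*\cap Z'$, and~(\ref{dead}) to $S^*\cap D$, gives
\[
b_i(S^*)\le b_i(S)+2NK\mu+2NK^2\mu .
\]
Let $\mu_{\rm in}$ and $\mu_{\rm out}$ be the flows of $g^*$ entering and leaving $Z$.
No flow passes between different levels, so $b_i(S^*)\ge e_i^+(Z)-\mu_{\rm in}$ by~(\ref{sign}).
Also $b_i(S)\le e_i(S)-g^*(Z\setminus S,S)+\mu_{\rm out}$.
As $e_i^+(Z)-e_i(S)=e_i^-(S)+e_i^+(Z\setminus S)$, the sum in the lemma is at most $(2NK+2NK^2+1)\mu\le(K^3-1)\mu$. \qed
\end{proof}

\begin{lemma}\label{cost}
In phase $t$, Algorithm~A makes $O(|Z|+\ex_t(Z))$ steps.
\end{lemma}
\begin{proof}
It suffices to show that a trial with $s\ge|Z|+\ex_t(Z)$ succeeds.
Each future cluster has an interval given by~(\ref{interval}) in phase $t+h$.
Call the cluster \emph{low} if both ends of this interval are below the present threshold $\tau_i$, \emph{high} if both are above it, and \emph{neutral} otherwise.
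By~(\ref{sign}) and~(\ref{interval}), the sum of $|e_i(X)|$ over the present clusters inside neutral ones is at most $4N\Delta'$.

Let $P$ be the union of all future clusters that can reach a low one, including the low ones.
Then $P$ is initial and $e_i^+(P)=0$.
Let $\ell^*$ be the largest present label in $P$, or $0$ if $P$ is empty.
In phase $t+h$, every low cluster precedes every high cluster in $\prec$.
If $P$ is nonempty, the first step of that update leaves some low cluster with a label at least $\ell^*$.
The second step then passes this bound to all high clusters.

Thus for $\ell\le\ell^*$ the set $P_\ell$ contains no high cluster.
For both $P_\ell$ and $P$, the left side of~(\ref{small}) is at most $5N\Delta'+\mu<K\mu$.
By Lemma~\ref{future}, the forward sweep reads only expiring arcs until all clusters of label at most $\ell^*$ are inserted.
It therefore reaches this point within $s$ steps, and then all of $P\cap Z$ is dead.
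So $P\cap Z\subseteq D$, and $e_i^-(Z')\le4N\Delta'$.

Next we bound the flow entering $Z'$.
The set $R=D\setminus P$ is closed within $D$, and $e_i(R)\ge-4N\Delta'$.
Flow enters $R$ only from outside $Z$ or from $P$, in total at most $\mu+N\Delta'$.
So~(\ref{dead}) gives
\[
g^*(R,Z')\le2NK\mu+\mu+5N\Delta' .
\]
All other flow entering $Z'$ also comes from outside $Z$ or from $P$.
Hence, in the backward sweep, the left side of the mirror of~(\ref{small}) never exceeds
\[
2NK\mu+2\mu+11N\Delta'<K^2\mu .
\]
That sweep reads only expiring arcs and finishes within $s$ steps. \qed
\end{proof}

\subsection{Halving the Error}
A phase divides the clusters into pieces by a binary search on the thresholds.
Inside the final pieces it finds a flow whose net outflows are close to those of $g^*$.

\begin{table}[htbp]
\caption{Algorithm B: One phase}
\small\centering
\begin{tabular}{l}
\hline
\textbf{Input}: A $\Delta$-partition.\\
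\textbf{Output}: A $\Delta/2$-partition.\\
\hline
1: \textbf{Prepare} the thresholds and update the labels;\\
2: \textbf{Form} one piece of all clusters, with the index range $[0,q]$;\\
3: \textbf{For} $j=0,\dots,d-1$ and every nonempty piece $Z$, with range $[i_1,i_2]$:\\
\hspace{0.35in} run Algorithm A with $i=(i_1+i_2)/2$ and $\mu_j=K^{3j+1}\Delta'$;\\
\hspace{0.35in} replace $Z$ by $Z\setminus S$ with range $[i_1,i]$ and $S$ with range $[i,i_2]$;\\
4: \textbf{Sweep} each final piece forward to its end, with unit $\eta=\Delta/K^3$\\
\hspace{0.35in} and the lower index of its range;\\
5: \textbf{Find} a flow $f$ on the arcs kept in line 4, with $\partial f(X)\ge\eta\,\pi(X)$ for all $X$,\\
\hspace{0.35in} whose support is a forest;\\
6: \textbf{Merge} the ends of every arc with $f>\Delta/K$;\\
7: \textbf{Merge} every strongly connected component of the resulting graph.\\
\hline
\end{tabular}
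\end{table}

\begin{lemma}\label{phase}
Algorithm~B is correct, and its flow satisfies
\begin{equation}\label{close}
\sum_X|\partial f(X)-\partial g^*(X)|\le\Delta/K^2 .
\end{equation}
\end{lemma}
\begin{proof}
After $j$ rounds of line~3, a piece $Z$ with range $[i_1,i_2]$ has its leak, $e_{i_1}^-(Z)$ and $e_{i_2}^+(Z)$ all at most $\mu_j$.
Indeed, all three vanish for $j=0$, and Lemma~\ref{split} gives the induction step.

Now $\mu_d=\Delta/K^4$ and $\eta=K\mu_d$.
For a final piece with range $[i,i+1]$, Lemma~\ref{table}(1) gives $e_i^+(Z)\le(4N+1)\mu_d$.
Therefore
\begin{equation}\label{leaf}
e_i^+(Z)+\mu_d+N\Delta'<\eta .
\end{equation}
Every set closed within $Z$ thus has $b_i<\eta$ and profit at most $0$, so the best set is empty.
By Lemma~\ref{sweep} it is also empty in the graph of kept arcs.
Regard positive profits as supplies and negative profits as sink capacities.
By the max-flow min-cut theorem, one maximum flow on the kept arcs routes all supplies.
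We cancel the undirected cycles of its support with dynamic trees~\cite{ST} and multiply by $\eta$.
This gives $f$.

For every $X$ we have $\partial f(X)>b_i(X)-2\eta\ge\partial g^*(X)-3\eta$.
Both $\partial f$ and $\partial g^*$ sum to zero, so the left side of~(\ref{close}) is at most $6N\eta\le\Delta/K^2$.

Suppose that an arc $(X,Y)$ has $\lambda_X<\lambda_Y$.
It enters the closed set $S$ of all clusters of level above $\lambda_X$, and $\partial g^*(S)=0$.
By~(\ref{close}), the arc carries at most $\Delta/K^2$ of $f$.
So line~6 merges only equal levels.
The same holds for line~7, since levels do not decrease along arcs.
Fewer than $N$ arcs of the forest remain, each with flow at most $\Delta/K$.
The new error is therefore at most $\Delta/K^2+2N\Delta/K\le\Delta/2$. \qed
\end{proof}

This proof does not refer to later phases.
Hence all partitions $\mathcal P_t$ exist, and Lemmas~\ref{future} and~\ref{cost} may use them.
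We arrive at the main result.

\begin{theorem}\label{main}
The bottleneck decomposition of a connected graph with $n$ vertices and positive integer weights at most $U$, with its exact $\alpha$-ratios, can be computed deterministically with
\[
(n^2+n\log U)\,n^{o(1)}(\log\log U)^{O(1)}
\]
bit operations.
\end{theorem}
\begin{proof}
Run Algorithm~B $T$ times.
By Lemmas~\ref{basic} and~\ref{phase}, the ratios of the final clusters are the levels, and sorting them gives the decomposition.

The pieces of one round are disjoint.
So by Lemma~\ref{cost}, line~3 makes $O(d(N+\ex_t(\mathcal P_t)))$ steps in phase $t$.
By~(\ref{leaf}) and Lemma~\ref{future}, line~4 reads only expiring arcs.
All sweeps with the same round, trial number and direction share one instance of Lemma~\ref{online}.
This is valid because the best set of a disjoint union is the union of the best sets.
A phase needs $O(\log^2N)$ instances.
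Hence lines~3 to~5 take $\Oh(N+\ex_t(\mathcal P_t))$ time, by Proposition~\ref{tools}(1).
By~(\ref{charge}), these costs sum to $\Oh(NT+N^2)$.

For lines~6 and~7 we keep one instance of Proposition~\ref{tools}(2) on the original nodes.
For each arc merged in line~6 we insert the reverse of an original arc that represents it.
There are fewer than $N$ such insertions, so the total time is $\Oh(N^2)$.
The labels and the thresholds cost $\Oh(N^2+N\log W)$, by Lemmas~\ref{table} and~\ref{labels} and fast integer arithmetic~\cite{SS}.
Finally, $T=O(\log n+\log U)$. \qed
\end{proof}

\begin{remark}
If the input is the adjacency matrix and the binary weights, a deterministic algorithm must read $\Omega(n^2+n\log U)$ bits.
In $K_{2p,p}$ with unit weights, $B_1$ is the larger side, and any one edge added inside that side changes the decomposition.
In $K_{p,p}$ with all weights $2^{\lfloor\log_2U\rfloor}-1$, the decomposition is $(V,V)$, and clearing any one bit of a weight changes it.
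\end{remark}

On sparse graphs a phase can afford to read all arcs.

\begin{theorem}\label{sparse}
If the graph in Theorem~\ref{main} has $m$ edges, its decomposition can also be computed deterministically with $\Oh(m\log U)$ bit operations.
A Las Vegas algorithm computes it with $m\log U\,(\log n\log\log U)^{O(1)}$ expected bit operations.
\end{theorem}
\begin{proof}
Drop the labels.
Replace Algorithm~A by a minimum cut that finds a set of maximum profit among those closed within $Z$, with unit $K\mu$.
The proof of Lemma~\ref{split} still applies.
In line~5 use all arcs inside the pieces, and in line~7 use depth-first search.
A phase now consists of $O(\log n)$ flow problems with $O(m)$ arcs and capacities of $O(\log^2n)$ bits.
Apply Proposition~\ref{tools}(1).
The proof of Lemma~\ref{table} shows that its hidden factors are $(\log n\log\log U)^{O(1)}$. \qed
\end{proof}

\section{Market Equilibrium and Fair Allocation}\label{sec4}
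Given numbers $f_{uv}$ as in Proposition~\ref{known}, the BD Mechanism sets $x_{uv}=f_{uv}/w_u$ and $x_{vu}=\alpha_if_{uv}/w_v$ for $u\in B_i$ and $v\in C_i$.
For a pair with $\alpha_i=1$ we require $f_{uv}=f_{vu}$.

\begin{proposition}[\cite{WZ,YZ}]\label{market}
Price the whole resource of $u\in B_i$ at $\alpha_iw_u$, and that of $v\in C_i$ at $w_v$.
These prices and the allocation of the BD Mechanism form a market equilibrium.
The allocation is a proportional response, and the vector of utilities per unit of resource given is lexicographically optimal.
\end{proposition}

A flow computation on all of $G$ could cost $m\log U$ again.
The phases of Algorithm~B provide a sparse graph that suffices.

\begin{lemma}\label{support}
Within the time of Theorem~\ref{main}, we can find a set $F$ of $O(hN)$ arcs that supports a flow $g$ with $\partial g=\partial g^*$.
\end{lemma}
\begin{proof}
We put two kinds of arcs into $F$, each represented by an original arc.

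First, in every phase we take the arcs with $f>2\Delta/K^2$.
Both ends of such an arc lie in one future cluster.
Otherwise it would enter a closed union of future clusters, and by~(\ref{close}) it would carry at most $\Delta/K^2+\Delta'$.
As these arcs form a forest, phase $t$ has at most $|\mathcal P_t|-|\mathcal P_{t+h}|$ of them.
Their total number is at most $hN$.

Second, suppose that a phase forms a cluster from $p\ge2$ old ones.
Their arcs, together with the reverses of the arcs merged in line~6, make a strongly connected graph.
In $\Oh(p^2)$ time we find a spanning in-tree and out-tree with a common root, and take their unreversed arcs.
The numbers $p$ sum to at most $2N$ over the whole run.

By the max-flow min-cut theorem, it remains to show that $\partial g^*(S)\le0$ for every node set $S$ that no arc of $F$ leaves.
If $S$ is a union of final clusters, then $\partial g^*(S)=0$.
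Otherwise let $t$ be the last index for which $S$ is a union of clusters of $\mathcal P_t$.
Then $S$ divides a cluster formed in phase $t$, so an arc of its two trees leaves $S$.
This arc must be a reversed one, and hence more than $\Delta/K$ of $f$ enters $S$.
At most $2N\Delta/K^2$ of $f$ leaves $S$.
By~(\ref{close}), $\partial g^*(S)\le(2N+1-K)\Delta/K^2<0$. \qed
\end{proof}

\begin{theorem}\label{alloc}
Under the assumptions of Theorem~\ref{main}, an exact market equilibrium with the properties of Proposition~\ref{market} can be computed deterministically with $\Oh(n^2+n\log U)$ bit operations.
\end{theorem}
\begin{proof}
The nodes above any given level form a closed set with $\partial g^*=0$.
So the flow of Lemma~\ref{support} uses only arcs within a level, and we delete the other arcs from $F$.
Multiply the supplies and demands $\partial g^*(x)$ of each level by the denominator of that level.
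We obtain a maximum flow problem with $O(hN)$ arcs, in which only the $N$ terminal arcs have finite capacities.
These are integers of $O(\log W)$ bits.

We solve it by bit scaling~\cite{Gab}.
Each round doubles the flow and adds a residual flow of value at most $N$, so residual capacities may be capped at $N$.
A residual capacity that is at least $N$ after one round is at least $N$ after every later round.
Thus the rounds handle only numbers of $O(\log N)$ bits.
We record the increments and add them up at the end.
This yields $g$ in $\Oh(N\log W)$ time.

Put $s_{uv}=\frac12(g(u,\tilde v)+g(v,\tilde u))$.
Then $s$ is symmetric, is supported on the edges between $B_i$ and $C_i$, and satisfies $\sum_vs_{uv}=(1-\lambda_u)w_u$.
So $f_{uv}=s_{uv}(1+\alpha_i)/\alpha_i$ is as in Proposition~\ref{known}.
The allocation has $O(hN)$ nonzero entries, each a fraction of $O(\log W)$ bits. \qed
\end{proof}

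\section{Conclusion}\label{sec5}
For integer weights, the bottleneck decomposition and a fair equilibrium allocation can be computed with $(n^2+n\log U)^{1+o(1)}$ bit operations.
In terms of $n$ and $U$, this is almost the cost of reading the adjacency matrix and the weights.
If $m$ is also a parameter, Theorems~\ref{main} and~\ref{sparse} give $\Oh(\min\{n^2,m\log U\}+n\log U)$ for the decomposition.
We leave open whether $\Oh(m+n\log U)$ is possible at all densities.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{table}}
Keep the distinct ratios of the clusters in a balanced search tree.
We use floating point numbers with mantissas of $2h$ bits.
Store in this form each $a(X)$ and each gap $\gamma$ between consecutive ratios, the latter rounded down to $\tilde\gamma$.
Creating or removing a cluster takes $O(\log N)$ operations on long integers, and fewer than $2N$ clusters ever exist.

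Put $Q=K^4$.
Let $\sigma_X$ be the power of two with $2\Delta\le Q\sigma_Xa(X)<4\Delta$.
Sort these numbers as $\sigma_1\le\dots\le\sigma_p$ and put $\sigma_0=0$.
The \emph{offsets} are
\[
\max\{Q\sigma_{j-1},\,l\sigma_j\},\qquad j=1,\dots,p,\quad l=0,\dots,Q.
\]
They form a nondecreasing list.
If an offset is below $Q\sigma_X$, the next one exceeds it by at most $\sigma_X$.

Place thresholds at these offsets on both sides of every distinct ratio $r$, which we call their \emph{anchor}.
On a side that has a neighboring ratio, cap the offsets at $\tilde\gamma/2$.
The anchor is then a nearest ratio to each of its thresholds.
There are at most $2N^2(Q+1)\le q$ thresholds, and we repeat the last one to obtain $q+1$.
The anchor and the offset of $\tau_i$ are read off from $i$.

Call $\{\tau:|r(X)-\tau|<2\Delta/a(X)\}$ the \emph{zone} of $X$.
The truncated value changes only within the zone, where its slope is $-a(X)$.
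The first and last thresholds enclose all zones.
Suppose that the open interval $(\tau_i,\tau_{i+1})$ meets the zone of $X$.
If both ends have the same anchor, the smaller offset is below $2\Delta/a(X)\le Q\sigma_X$, so the length of the interval is at most $\sigma_X$.
Otherwise the two ends lie at the same offset $o=\min\{Q\sigma_p,\tilde\gamma/2\}$ from consecutive ratios.
Then $o<2\Delta/a(X)\le Q\sigma_p$, so $o=\tilde\gamma/2$, and the length is $\gamma-\tilde\gamma\le\tilde\gamma/Q$.
In both cases the length is at most $4\Delta/(Qa(X))$, which proves~(1).

For~(2), build in each phase a binary tree of floating point sums of the gaps.
Let $r$ be the anchor of $\tau_i$.
The number $|r(X)-r|$ is a sum of positive gaps, so the tree gives it with relative error $O(2^{-2h}\log N)$.
Since $r$ is a nearest ratio, $|r(X)-r|\le2|r(X)-\tau_i|$.
Subtracting the signed offset and multiplying by $a(X)$ therefore keeps the relative error of the same order.
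After truncation the absolute error is at most $2^{-h}\Delta=\Delta'$.
A query takes $(\log n\log\log U)^{O(1)}$ bit operations, and the preparation of a phase takes $N$ times as many. \qed

\subsection*{Proof of Lemma~\ref{labels}}
By symmetry we treat the forward system.
Let $\Lambda(X)$ be the set of nodes whose level is below $\lambda_X$ or whose cluster can reach $X$, including $X$ itself.
These sets only grow under merging.
If $Y\prec X$, then $\Lambda(Y)\subseteq\Lambda(X)$.
For an arc $(X,Y)$, acyclicity gives $\Lambda(X)\subsetneq\Lambda(Y)$.
We claim that always $L(X)\le|\Lambda(X)|\le N$.
The facts just listed cover every rule except the raise caused by a full counter.

Suppose that counter $j$ of $Y$, with base $\beta$, fills while $L(Y)<\beta+2^j$.
At each counted inspection of an arc $(X,Y)$ we had
\[
\kappa(X,Y)\le L(X)\le L(Y)-2^j<\beta,\qquad L(X)>\beta-2^{j+1}.
\]
Every mark set since the reset is at least $\beta$.
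So the counted arcs existed at the reset, and none was counted twice.
Their tails $X_1,\dots,X_p$, with $p=3\cdot2^j$, are therefore disjoint.
Each $X_l$ was still a cluster at its inspection; let $\Lambda_l$ be $\Lambda(X_l)$ at that time.

The relation ``$l'\ne l$ and $X_{l'}\subseteq\Lambda_l$'' has no cycle.
Indeed, the members of a cycle would have equal levels.
At the last of their inspections, the inspected tail would then lie on a cycle of the contracted graph.
Hence some $\Lambda_l$ is disjoint from all other tails.
It follows that $|\Lambda(Y)|\ge|\Lambda_l|+p-1\ge\beta+2^j$, which proves the claim.

Fewer than $2N$ clusters ever exist, and each is created with at most $N$ arcs.
A cluster is the head of at most $N$ inspections of the first kind.
The base of its counter $j$ grows by at least $2^j$ at each filling, so this counter counts $O(N)$ inspections.
This gives $O(N^2\log N)$ inspections in all.
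With an adjacency matrix, and a search tree of the outgoing arcs of each cluster keyed by their marks, every creation, destruction or inspection takes polylogarithmic time. \qed

\subsection*{Proof of Lemma~\ref{online}}
For edge weights $u$, let $u[S]$ be the weight of the edges with exactly one end in $S$.
We need the following structure of van den Brand \emph{et al.}~\cite{BCK24}, in the form given in~\cite[Definition~12 and Theorem~13]{LW}.

\begin{proposition}\label{ds}
Consider an undirected graph on $N+1$ vertices with edge weights $u_e\in[1/H,H]$, a vertex vector $\gamma$ with entries in $[-H,H]$ and sum zero, vertex potentials, and a parameter $\varepsilon>0$, where $\log H=\log^{O(1)}N$.
A deterministic structure supports inserting and deleting an edge, moving an amount of $\gamma$ between two vertices, and reading a potential.
For some $\chi=N^{o(1)}$, it maintains numbers $\bar\gamma\le0<\bar u$ and an implicit set $S$ with
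\[
\gamma(S)=\bar\gamma,\qquad u[S]\le\bar u,\qquad \bar\gamma/\bar u\le\chi^{-1}\min_{S':\,u[S']>0}\gamma(S')/u[S'].
\]
A \emph{toggle} of size $0<s\le1/\bar u$ adds $s$ to the potentials in $S$.
It returns a set of edges containing every $e$ whose potential difference has changed by at least $\varepsilon/u_e$ since $e$ was inserted or last returned.
Operations take $N^{o(1)}$ amortized time, and $p$ toggles return at most $N^{o(1)}p/\varepsilon$ edges in total.
\end{proposition}

\noindent\textbf{The state.}
Let $P\ge1$ bound the absolute values of the profits.
Let $C$ be the least power of two that is at least $3NP$, and put $\theta=1/(200N^5)$.
Add a root $o$ and an arc $(x,o)$ for each arrived vertex $x$.
The number $M'$ of arcs is then at most $N^2$.
Below, initial sets consist of arrived vertices and do not contain $o$.

Each arrived vertex has a working profit $\hat\pi_x\in[\pi_x,P]$, and $\hat\pi_o=-\sum_x\hat\pi_x$.
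It also has a height $z_x$, with $z_o=0$, such that every arc $e=(x,y)$ has positive length $\ell_e=z_x-z_y$.
Thus the sets $\{x:z_x>s\}$, for $s\ge0$, are initial.
We store $z_x$ as the potential of $x$ minus that of $o$, plus a constant chosen at arrival.
Until it arrives, a vertex has $\gamma_x=0$ and is tied to $o$ by an auxiliary edge of weight $1$, which has no other role.
Define
\[
\Phi=\sum_x\hat\pi_xz_x+\sum_e\Big(\frac1{C\ell_e}-\ln\ell_e\Big),\qquad \phi(\ell)=\frac1\ell+\frac1{C\ell^2}.
\]
Put $\varepsilon=1/(40\chi)$.
Whenever an arc is created or returned, we give it a dyadic weight $u_e\in[(1-\varepsilon)\phi(\ell_e),\phi(\ell_e)]$.
We keep $\gamma=\hat\pi-\partial u$.

\medskip\noindent\textbf{Relaxing.}
To \emph{relax} is to toggle as long as $\bar\gamma/\bar u\le-1/(2\chi)$.
The size of a toggle is the power of two in $(\varepsilon/(2\bar u),\varepsilon/\bar u]$.
At all times, also during a toggle, $\ell_e$ differs from its value at the last choice of $u_e$ by at most $2\varepsilon/u_e$.
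This is a relative change of at most $3\varepsilon$.
So lengths stay positive and $|\phi(\ell_e)-u_e|\le10\varepsilon u_e\le u_e/4$.
The derivative of $\Phi$ along a toggle is at most $\bar\gamma+10\varepsilon\bar u\le-\bar u/(4\chi)$.
Hence each toggle lowers $\Phi$ by at least $\varepsilon/(8\chi)$.

After relaxing, $|\gamma(S)|\le u[S]/2$ for all $S$.
For an initial set this means
\[
\tfrac12u[S]\le\hat\pi(S)\le\tfrac32u[S].
\]
Every arc leaves some initial set, so $u_e\le2NP$.
Consequently $\ell_e\ge1/C$ and $\frac12\le u_e\ell_e\le3$.
Let $\sigma(x)$ be the minimum of $\hat\pi(S)$ over the initial sets containing $x$.
Since
\[
\int_0^{z_x}u[\{y:z_y>s\}]\,ds\le\sum_eu_e\ell_e\le3N^2
\]
and $1/z_x\le2u_{xo}$, we obtain
\begin{equation}\label{slack}
\tfrac12u_{xo}\le\sigma(x)\le9N^2u_{xo}.
\end{equation}

\noindent\textbf{An arrival.}
Give the new vertex $\hat\pi_x=\max\{\pi_x,1\}$ and $z_x=1/(2C)$, insert its arcs, and relax.
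The new arcs have length at least $1/(2C)$, so $\Phi$ grows by $O(\log C)$ per new arc.
Then, while $\hat\pi_x>\pi_x$ and $u_{xo}>\theta$, lower $\hat\pi_x$ by $\min\{u_{xo}/4,\hat\pi_x-\pi_x\}$ and relax.
Every lowering but the last decreases $\Phi$ by $u_{xo}z_x/4\ge1/8$.

Every nonempty initial set has $\hat\pi(S)\ge\theta/4$ at all times.
This survives an arrival, because $S\setminus\{x\}$ is initial, and it survives a lowering, by~(\ref{slack}).
Integrating over the sets $\{x:z_x>s\}$ gives $\sum_x\hat\pi_xz_x\ge\theta z_{\max}/4$.
Therefore
\[
\frac{\theta z_{\max}}8+\sum_e\frac1{C\ell_e}-M'\ln\frac{8M'}\theta\ \le\ \Phi\ \le\ O(M'\log C).
\]
So all lengths and weights lie between $(NP)^{-O(1)}$ and $(NP)^{O(1)}$, and all numbers have $\log^{O(1)}N$ bits.
Moreover, the total decrease of $\Phi$ is $M'\log^{O(1)}N$.
There are thus $M'N^{o(1)}$ toggles and lowerings, and Proposition~\ref{ds} gives the time bound.

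\medskip\noindent\textbf{A query.}
Let $A$ be the best set and $\bar A$ the set of the other arrived vertices.
We show that $x\in A$ if and only if $u_{xo}\ge1/(9N^2)$.

Let $x\in A$, and let $S$ be an initial set containing $x$.
In the graph without the root, $A\setminus S$ is a closed proper subset of $A$, so $\hat\pi(A\cap S)\ge\pi(A\cap S)\ge1$.
The set $S\setminus A$ is initial, so $\hat\pi(S\setminus A)\ge0$.
Thus $\sigma(x)\ge1$, and~(\ref{slack}) gives $u_{xo}\ge1/(9N^2)$.

Now let $x\in\bar A$.
Each vertex $y$ with $\hat\pi_y>\pi_y$ ended its arrival with $u_{yo}\le\theta$.
By~(\ref{slack}) it then lay in an initial set of working profit at most $9N^2\theta$.
That set stays initial and keeps its working profit.
Intersections of initial sets have nonnegative working profit, so the union $D$ of these sets has $\hat\pi(D)\le9N^3\theta$.
Outside $D$ we have $\hat\pi=\pi$.
Adding $\bar A\setminus D$ to $A$ gives a closed set, so $\pi(\bar A\setminus D)\le0$.
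Hence the initial set $\bar A\cup D$ shows that $\sigma(x)\le9N^3\theta$.
By~(\ref{slack}), $u_{xo}\le18N^3\theta<1/(9N^2)$. \qed

\end{document}
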